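\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\obY}{\overline{\mathbf{Y}}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\oU}{\bar{\mathscr{U}}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}

\title{Utilization Rate Reduction for an Action-Dependent Server:\\
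A Short Proof by a Convex Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time queue with Bernoulli arrivals and a non-preemptive server whose performance depends on a finite activity state, which can rise by one during work and fall by one during rest. Lin, Martins and La proved that, for every positive arrival rate below the maximal service rate, a finite linear program (LP) yields stabilizing policies whose utilization rate is arbitrarily close to the infimum. This article gives a short, self-contained proof of their theorem, stability included. The key step is that a nearly saturated queue is rarely empty. We obtain it from the one-step drift of a single convex function, without hitting times, mixing estimates or threshold policies. The argument also shows that the stationary law of the server approaches that of a server with an inexhaustible queue at a rate linear in the excess service rate, where the original bound has a square root. This estimate holds for a fixed arrival rate, uniformly over policies that rest when the queue is empty, otherwise ignore its length, and start a task in the lowest activity state with at least a fixed positive probability.
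\end{abstract}

\section{Introduction}

This article concerns the queueing system studied by Lin, Martins and La in \cite{LMLutil,LLMstab}. A server completes tasks with a probability that depends on its \emph{activity state}, which may represent fatigue or the depletion of a battery. Work pushes this state up, and rest lets it come down. A scheduler may hold tasks back to let the server recover, but it cannot interrupt a task in service. The aim is to keep the queue stable while minimizing the \emph{utilization rate}, that is, the long-run fraction of time spent working.

\subsection{Problem Statements and Comparison to \cite{LMLutil}}

Two problems are posed in \cite{LMLutil}, for a positive arrival rate $\lambda$ below the maximal service rate $\onu^*$.

\begin{problem}\label{pb:bound}
Compute the infimum of the utilization rate over the stabilizing stationary policies.
\end{problem}

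\begin{problem}\label{pb:design}
Construct stabilizing policies that come within a prescribed gap of this infimum.
\end{problem}

Both are solved by \cite[Theorem~1]{LMLutil}. One imagines that the queue never runs out of tasks, solves an LP for the cheapest way to serve at a rate $\onu$ slightly above $\lambda$, and applies the resulting policy whenever the real queue is nonempty. The difficulty is that an empty queue forces the server to rest, which alters its activity state. As performance is an arbitrary function of that state, forced rest may help or hurt. One has to show that its effect vanishes as $\onu\downarrow\lambda$, although the policy itself changes with $\onu$.

The proof in \cite{LMLutil} has three parts. The first establishes continuity and monotonicity of the LP value, using a decomposition into threshold policies (\S IV and Appendices~A and~B there). The second bounds the probability of an empty queue through a stopped sum, a mean return time and a path estimate (\S V and Appendix~C). The third converts this bound into distributional convergence, using ergodicity coefficients and Ces\`aro averages (Appendix~D). Stability and several auxiliary facts are drawn from \cite{LLMstab}.

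\subsection{Overview of Main Results and Technical Approach}

Theorem~\ref{thm:main} is \cite[Theorem~1]{LMLutil}, with the same hypotheses and conclusion. Our proof replaces the three parts above as follows.

(i)~The LP value needs only a one-sided bound, and a mixture of two feasible points supplies it.

(ii)~After a bounded correction, the queue length becomes a function $V$ with drift $\lambda-\onu$ wherever the queue is nonempty. We take a convex function $\psi$ that starts as a steep exponential and continues as a straight line. By Jensen's inequality, $\psi(V)$ loses at most $O(\onu-\lambda)$ per step on average when the queue is nonempty. When the queue is empty, its expected value at least doubles. Gains and losses balance in steady state, so the queue is empty with probability $O(\onu-\lambda)$.

(iii)~The matrix that produces the correction in (ii) also turns this bound into distributional convergence, through a one-line identity.

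No lemma of \cite{LMLutil} or \cite{LLMstab} enters the proof. Beyond elementary facts about Markov chains, we invoke only Foster's criterion, stated in \S\ref{sec:dist}. As a by-product, Theorem~\ref{thm:dist} improves the order $(\onu-\lambda)^{1/2}$ in \cite[Theorem~3]{LMLutil} to $\onu-\lambda$, which is the exact order. We make no claim of better constants (see Remark~\ref{rem:const}).

\subsection{Related Literature}

The closest work is \cite{LMLutil}, from which we take the model, the LP, the statements in \S\ref{sec:main} and the plan of showing that the queue is rarely empty. The corrected queue length $V$ and mixtures of feasible points are also used there. Stabilizability was characterized in \cite{LLMstab}, and Lin's dissertation \cite{LinThesis} treats both questions. Savla and Frazzoli \cite{Savla} had earlier studied throughput in a related differential model.

Correcting a queue length by a solution of a Poisson equation is an established technique for Markov-modulated queues; see Falin and Falin \cite{Falin}, and Grosof, Hong and Harchol-Balter \cite{GHH}. Hurtado-Lange and Grosof \cite{HLG} combine the Poisson equation with Laplace transforms. In those models the modulating chain evolves regardless of the queue, whereas here its dynamics change when the queue empties. The stability condition $\lambda<\onu$ is an instance of the mean drift condition of Neuts \cite{Neuts}.

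Bounding stationary quantities by the drift of a test function is also standard \cite{GZ,ES}, as are exponential test functions \cite{Hajek}. The matrix in Lemma~\ref{lem:M} is the inverse of a generalized fundamental matrix in the sense of Kemeny \cite{Kemeny}. Identity~\eqref{eq:pert} is of the type introduced by Schweitzer \cite{Schweitzer}, and Lemma~\ref{lem:LP} is the usual correspondence between policies and occupation measures \cite{Altman}. We prove the versions that we need. Our contribution is the test function argument of Lemma~\ref{lem:empty} and the short route to the theorem built around it.

\subsection{Paper Structure}

The framework and two preliminary lemmas are in \S\ref{sec:frame}. In \S\ref{sec:main} we state the theorem and deduce it, with its corollaries, from the LP bound of \S\ref{sec:LP} and the queueing estimates of \S\ref{sec:dist}. Those two sections depend only on \S\ref{sec:frame}. We conclude in \S\ref{sec:concl}.

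\section{Technical Framework and Key Definitions}
\label{sec:frame}

The definitions in this section are those of \cite{LMLutil}, whose notation we largely keep.

\subsection{Stochastic Discrete-Time Framework}

The server state is $y=(s,w)\in\bbY:=\bbS\times\{\cA,\cB\}$. Here $s\in\bbS:=\{1,\dots,n_s\}$ is the activity state, and $w$ tells whether the server is available ($\cA$) or busy ($\cB$). The system state is $x=(y,q)$, where $q\in\{0,1,\dots\}$ counts the unfinished tasks. The state space $\bbX$ consists of all such $x$ with $w=\cA$ when $q=0$.

At each time the scheduler chooses to work ($\cW$) or to rest ($\cR$). It must choose $\cW$ if $w=\cB$, and $\cR$ if $q=0$. Given the state and the action, the following events occur independently.
\begin{itemize}
\item A task arrives with probability $\lambda\in(0,1)$.
\item Under $\cW$, a task is completed with probability $\mu(s)$, where $\mu:\bbS\to(0,1)$ is arbitrary.
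\item Under $\cW$, $s$ increases by one with probability $\rho_{s,s+1}$. Under $\cR$, it decreases by one with probability $\rho_{s,s-1}$. Otherwise it is unchanged.
\end{itemize}
The parameters $\rho_{s,s\pm1}$ lie in $(0,1)$, except that $\rho_{1,0}=\rho_{n_s,n_s+1}=0$. The queue gains the arrival and loses the completed task, if any. The server is busy at the next time exactly when it has worked without completing its task. Thus, under action $a$, the next server state has a law $p(\cdot\,|\,y,a)$ that does not depend on $q$.

A stationary policy $\theta:\bbX\to[0,1]$ gives the probability of choosing $\cW$, subject to the two restrictions above. It defines a Markov chain $\bX^\theta$, whose state at time $k$ we write as $X_k=(Y_k,Q_k)$.

\begin{defn}[Stability and utilization rate]
A policy $\theta$ is \emph{stabilizing} if $\bX^\theta$ has finitely many transient states and all its recurrent classes are positive recurrent. The set of such policies is $\Theta_S(\lambda)$. With $\pi^\theta$ the stationary probability mass function (PMF) of $\bX^\theta$, let
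\begin{align*}
\sU(\lambda,\theta)&:=\sum_{x\in\bbX}\pi^\theta(x)\theta(x),\\
\sU^*(\lambda)&:=\inf_{\theta\in\Theta_S(\lambda)}\sU(\lambda,\theta).
\end{align*}
\end{defn}

The PMF $\pi^\theta$ is unique \cite[Lemma~1]{LLMstab}, but we do not rely on this fact. The policies we construct give irreducible chains, and our lower bound on $\sU$ holds for any stationary PMF.

\subsection{Auxiliary MDP $\obY$ and its Stationary PMFs}

The auxiliary Markov decision process (MDP) $\obY$ is the server with an unlimited supply of tasks. Its policies form the set $\Phi_R$ of maps $\phi:\bbY\to[0,1]$ with $\phi(s,\cB)=1$ for all $s$. The transition matrix under $\phi$ is
\[
P_\phi(y,y'):=\phi(y)p(y'|y,\cW)+(1-\phi(y))p(y'|y,\cR).
\]
For $\epsilon\in(0,1]$, let
\begin{align*}
\Phi_R^+&:=\{\phi\in\Phi_R:\phi(1,\cA)>0\},\\
\Phi_R^\epsilon&:=\{\phi\in\Phi_R:\phi(1,\cA)\ge\epsilon\}.
\end{align*}

We treat functions on $\bbY$ as columns and PMFs as rows. Let $\mathbf 1$ be the column of ones, and let $e$ be the PMF concentrated at $y^\circ:=(n_s,\cB)$. Define
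\[
M_\phi:=I-P_\phi+\mathbf 1e .
\]

\begin{lemma}\label{lem:M}
For $\phi\in\Phi_R^+$, the matrix $M_\phi$ is invertible, and $\opi^\phi:=eM_\phi^{-1}$ is the only stationary PMF of $P_\phi$.
\end{lemma}

\begin{proof}
From $(s,\cA)$ the chain can move to $(s,\cB)$ if $\phi(s,\cA)>0$. Otherwise $s>1$, and it can move to $(s-1,\cA)$. From $(s,\cB)$ it can climb to $y^\circ$. So $y^\circ$ is accessible from every state.

Let $m$ be any stationary PMF, so that $mM_\phi=e$. If $M_\phi g=0$, then $g(y^\circ)=mM_\phi g=0$, and hence $g=P_\phi g$. The set where $|g|$ is maximal is then closed under transitions, so it contains $y^\circ$, and $g=0$. Thus $M_\phi$ is invertible and $m=eM_\phi^{-1}$.
\end{proof}

Write $\kappa(\phi):=\|M_\phi^{-1}\|_\infty$ for the largest absolute row sum of $M_\phi^{-1}$. Since matrix inversion is continuous, both $\opi^\phi$ and $\kappa(\phi)$ are continuous in $\phi\in\Phi_R^+$.

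\begin{defn}[Rates of $\obY$]
The service rate and the utilization rate of $\phi\in\Phi_R^+$ are
\[
\onu^\phi:=\sum_{y}\opi^\phi(y)\phi(y)\mu(s),\qquad
\oU(\phi):=\sum_{y}\opi^\phi(y)\phi(y).
\]
Let $\Phi_R^+(\onu):=\{\phi\in\Phi_R^+:\onu^\phi=\onu\}$, and set
\[
\onu^*:=\sup_{\phi\in\Phi_R^+}\onu^\phi,\qquad
\oU_R^+(\onu):=\inf_{\phi\in\Phi_R^+(\onu)}\oU(\phi).
\]
\end{defn}

Note that $\onu^*\le\max_s\mu(s)<1$. For $\phi\in\Phi_R^+$, we denote by $\sX(\phi)$ the policy for the queueing system that equals $\phi(y)$ when $q>0$ and equals $0$ when $q=0$.

\subsection{The LP and LP-based Policy Sets}

For $\epsilon\in[0,1]$ and a service rate $\onu$, the program $\LP(\epsilon,\onu)$ minimizes
\[
J(\ell):=\sum_y\ell_{y,\cW}
\]
over the PMFs $\ell$ on $\bbY\times\{\cR,\cW\}$ that vanish at the pairs $((s,\cB),\cR)$ and satisfy
\begin{subequations}
\begin{align}
(1-\epsilon)\,\ell_{(1,\cA),\cW}&\ge\epsilon\,\ell_{(1,\cA),\cR},\label{eq:LPa}\\
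\sum_y\mu(s)\,\ell_{y,\cW}&=\onu,\label{eq:LPb}\\
\sum_{y,a}\ell_{y,a}\,p(y'|y,a)&=\sum_a\ell_{y',a},\quad y'\in\bbY.\label{eq:LPc}
\end{align}
\end{subequations}
The feasible set is compact. When it is nonempty, we denote the minimum by $\oU^\epsilon_{\bbL}(\onu)$. A feasible $\ell$ defines the policy
\[
\varphi_\ell(y):=
\begin{cases}
\ell_{y,\cW}/(\ell_{y,\cW}+\ell_{y,\cR})&\text{if }\ell_{y,\cR}>0,\\
1&\text{otherwise.}
\end{cases}
\]
Let $\Phi^\epsilon_{\bbL}(\onu)$ be the set of policies $\varphi_\ell$ obtained from optimal $\ell$, and let $\sX\Phi^\epsilon_{\bbL}(\onu)$ be its image under $\sX$. In the other direction, $\phi\in\Phi_R^+$ defines
\[
\ell^\phi_{y,\cW}:=\opi^\phi(y)\phi(y),\qquad
\ell^\phi_{y,\cR}:=\opi^\phi(y)(1-\phi(y)).
\]

\begin{lemma}\label{lem:LP}
Let $\epsilon\in(0,1]$.

(i)~If $\phi\in\Phi_R^\epsilon$, then $\ell^\phi$ is feasible for $\LP(\epsilon,\onu^\phi)$ and $J(\ell^\phi)=\oU(\phi)$.

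(ii)~If $\ell$ is feasible for $\LP(\epsilon,\onu)$, then $\phi:=\varphi_\ell$ lies in $\Phi_R^\epsilon$, $\onu^\phi=\onu$ and $\oU(\phi)=J(\ell)$.
\end{lemma}

\begin{proof}
Part (i) follows by substitution. For (ii), constraint \eqref{eq:LPa} gives $\phi(1,\cA)\ge\epsilon$. With $m(y):=\ell_{y,\cW}+\ell_{y,\cR}$, we have $\ell_{y,\cW}=m(y)\phi(y)$ for every $y$, so \eqref{eq:LPc} reads $mP_\phi=m$. By Lemma~\ref{lem:M}, $m=\opi^\phi$. Hence $\ell=\ell^\phi$, which gives both equalities.
\end{proof}

\section{Main Results}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~1]{LMLutil}}]\label{thm:main}
For every $\lambda\in(0,\onu^*)$ and $\delta>0$, there are $\onu\in(\lambda,\onu^*)$ and $\epsilon\in(0,1]$ such that $\Phi^\epsilon_{\bbL}(\onu)$ is nonempty, and every $\theta\in\sX\Phi^\epsilon_{\bbL}(\onu)$ is stabilizing and satisfies
\[
\sU(\lambda,\theta)\le\oU_R^+(\lambda)+\delta .
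\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:mix} in \S\ref{sec:LP} provides $\epsilon\in(0,1]$ and $\onu_0\in(\lambda,\onu^*)$ such that, for every $\onu\in(\lambda,\onu_0]$, the program $\LP(\epsilon,\onu)$ is feasible and
\[
\oU^\epsilon_{\bbL}(\onu)\le\oU_R^+(\lambda)+\tfrac12\delta .
\]
The continuous function $\kappa$ has a finite maximum $K$ on the compact set $\Phi_R^\epsilon$. Let $C$ be the constant \eqref{eq:C} of \S\ref{sec:dist} for this $K$. It does not depend on $\onu$, so we can fix $\onu\in(\lambda,\onu_0]$ with $C(\onu-\lambda)\le\frac12\delta$.

Feasibility makes $\Phi^\epsilon_{\bbL}(\onu)$ nonempty. By Lemma~\ref{lem:LP}(ii), each $\phi$ in this set satisfies $\kappa(\phi)\le K$, $\onu^\phi=\onu$ and $\oU(\phi)=\oU^\epsilon_{\bbL}(\onu)$. Theorem~\ref{thm:dist} in \S\ref{sec:dist} now shows that $\sX(\phi)$ is stabilizing and that
\[
\sU(\lambda,\sX(\phi))\le\oU(\phi)+C(\onu-\lambda)\le\oU_R^+(\lambda)+\delta .\qedhere
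\]
\end{proof}

For completeness, we also recover the consequences drawn in \cite{LMLutil}.

\begin{coro}\label{cor:eq}
For $\lambda\in(0,\onu^*)$,
\[
\sU^*(\lambda)=\oU_R^+(\lambda)=\oU^0_{\bbL}(\lambda).
\]
\end{coro}

\begin{proof}
Theorem~\ref{thm:main} gives $\sU^*(\lambda)\le\oU_R^+(\lambda)$.

Next, take $\theta\in\Theta_S(\lambda)$, and let $\ell$ be the joint law of the server state and the action under a stationary PMF of $\bX^\theta$. Stationarity gives \eqref{eq:LPc}. Lemma~\ref{lem:zero} in \S\ref{sec:dist}, applied to the queue length, gives \eqref{eq:LPb} with $\onu=\lambda$. So $\ell$ is feasible for $\LP(0,\lambda)$ and $J(\ell)=\sU(\lambda,\theta)$. Hence $\oU^0_{\bbL}(\lambda)\le\sU^*(\lambda)$.

Finally, let $\ell$ be optimal for $\LP(0,\lambda)$, and take $\phi$ from Proposition~\ref{prop:exist} in \S\ref{sec:LP}. For $t\in(0,1)$, the mixture $(1-t)\ell+t\ell^\phi$ has positive mass at $((1,\cA),\cW)$, so it is feasible for $\LP(\epsilon,\lambda)$ for some $\epsilon>0$. Lemma~\ref{lem:LP}(ii) yields $\oU_R^+(\lambda)\le\oU^0_{\bbL}(\lambda)+t$. Let $t\downarrow0$.
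\end{proof}

\begin{coro}\label{cor:design}
The policies in Theorem~\ref{thm:main} satisfy $\sU(\lambda,\theta)\le\sU^*(\lambda)+\delta$.
\end{coro}

\begin{remark}[Solutions of Problems~\ref{pb:bound} and~\ref{pb:design}]
By Corollary~\ref{cor:eq}, the infimum in Problem~\ref{pb:bound} is the value of $\LP(0,\lambda)$. Corollary~\ref{cor:design}, which combines Theorem~\ref{thm:main} with Corollary~\ref{cor:eq}, answers Problem~\ref{pb:design}.
\end{remark}

\section{A One-Sided Bound on $\oU^\epsilon_{\bbL}$}
\label{sec:LP}

In this section we fix $\lambda\in(0,\onu^*)$. By the definition of $\onu^*$, we may also fix $\phi_1\in\Phi_R^+$ with service rate $\onu_1>\lambda$. We first check that the rate $\lambda$ itself is attained.

\begin{prop}\label{prop:exist}
There is $\phi\in\Phi_R^+(\lambda)$ with $\opi^\phi(1,\cA)>0$.
\end{prop}

\begin{proof}
For $r\in(0,1]$, define $\chi_r\in\Phi_R^+$ by $\chi_r(s,\cA):=r\phi_1(s,\cA)$. In steady state, tasks are completed at the rate at which they are started, so
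\[
\onu^{\chi_r}=\sum_s\opi^{\chi_r}(s,\cA)\chi_r(s,\cA)\le r .
\]
(The equality is the sum of the balance equations of the busy states.) The rate $\onu^{\chi_r}$ is continuous in $r$, is at most $\lambda$ at $r=\lambda$, and exceeds $\lambda$ at $r=1$. It therefore equals $\lambda$ for some $r<1$. This $\chi_r$ rests with positive probability in every available state. So $(1,\cA)$ is accessible from every state and has positive stationary probability.
\end{proof}

\begin{prop}\label{prop:mix}
For every $\delta>0$, there are $\epsilon\in(0,1]$ and $\onu_0\in(\lambda,\onu^*)$ such that, for all $\onu\in(\lambda,\onu_0]$, the program $\LP(\epsilon,\onu)$ is feasible and $\oU^\epsilon_{\bbL}(\onu)\le\oU_R^+(\lambda)+\frac12\delta$.
\end{prop}

\begin{proof}
Choose $\phi_0$ in the nonempty set $\Phi_R^+(\lambda)$ with $\oU(\phi_0)\le\oU_R^+(\lambda)+\frac14\delta$, and put
\[
\epsilon:=\min\{\phi_0(1,\cA),\phi_1(1,\cA)\}.
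\]
By Lemma~\ref{lem:LP}(i) and linearity, for $t\in[0,1]$ the mixture $(1-t)\ell^{\phi_0}+t\ell^{\phi_1}$ is feasible for $\LP(\epsilon,\lambda+t(\onu_1-\lambda))$. Its cost is at most $\oU(\phi_0)+t$. Take $\onu_0:=\lambda+\frac14\min\{\delta,1\}(\onu_1-\lambda)$.
\end{proof}

\section{Distributional Convergence: A Convex Test Function Approach}
\label{sec:dist}

We use two general facts. The first is \emph{Foster's criterion} \cite{Foster}, \cite[Ch.~5, Theorem~1.1]{Bremaud}. For a Markov chain and a function $G$ on its state space, write
\[
\Delta G(x):=\EX[G(X_1)\mid X_0=x]-G(x).
\]
The criterion states that an irreducible chain on a countable set is positive recurrent if some $G$ that is bounded below has $\Delta G<\infty$ on a finite set and $\Delta G\le-c$ outside that set, for a constant $c>0$.

The second fact lets us balance drifts without knowing that the queue length has a finite mean.

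\begin{lemma}\label{lem:zero}
Let $\pi$ be a stationary PMF of a Markov chain on a countable set, and let $G\ge0$ have uniformly bounded increments along its transitions. Then $\sum_x\pi(x)\Delta G(x)=0$.
\end{lemma}

\begin{proof}
Start the chain from $\pi$. For each $N$, the variable $\min\{G(X_1),N\}-\min\{G(X_0),N\}$ has mean zero, and its absolute value is at most $|G(X_1)-G(X_0)|$. Let $N\to\infty$ and apply dominated convergence.
\end{proof}

For the rest of the section, fix $\phi\in\Phi_R^+$ with $\onu:=\onu^\phi>\lambda$ and a number $K\ge\kappa(\phi)$. All drifts refer to $\bX^\theta$ with $\theta:=\sX(\phi)$. Define
\begin{gather*}
f(y):=\mu(s)\phi(y),\qquad h:=M_\phi^{-1}f,\\
V(y,q):=q-h(y).
\end{gather*}
Since $0\le f\le1$, we have $|h|\le K$. In particular, $V\ge-K$, and $V$ changes by at most $2K+1$ in one step.

\begin{lemma}\label{lem:stab}
We have $\Delta V(y,q)=\lambda-\onu$ whenever $q>0$. Moreover, $\bX^\theta$ is irreducible and positive recurrent.
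\end{lemma}

\begin{proof}
By Lemma~\ref{lem:M}, $eh=\opi^\phi f=\onu$, so $M_\phi h=f$ reads $P_\phi h-h=\onu\mathbf 1-f$. When $q>0$, the server moves according to $P_\phi$ and the queue length has drift $\lambda-f(y)$. Therefore
\[
\Delta V(y,q)=(\lambda-f(y))-(\onu-f(y))=\lambda-\onu .
\]

For irreducibility, start from a state with $q>0$. As in the proof of Lemma~\ref{lem:M}, the server can become busy with no arrivals, and it can then complete its task. Repeating this empties the queue, after which rest can lead to $(1,\cA,0)$. Conversely, $(1,\cA,0)$ leads through $(1,\cA,1)$ to $(1,\cB,1)$. A busy server can raise $s$ or $q$ one unit at a time, so every busy state is accessible. Each $(s,\cA,q)$ is accessible from $(s,\cB,q+1)$.

Foster's criterion now applies to $V$, with the finite set $\{q=0\}$.
\end{proof}

Let $p_0:=\sum_s\pi^\theta(s,\cA,0)$ be the stationary probability of an empty queue, and set
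\[
b:=\frac{2}{\lambda\min_s(1-\rho_{s,s-1})}>2 .
\]
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:empty}
We have $p_0\le b^{2K+1}(\ln b)\,(\onu-\lambda)$.
\end{lemma}

\begin{proof}
Let $\psi(v):=b^v$ for $v\le K+1$, and continue $\psi$ along its tangent line for $v>K+1$. Then $\psi$ is positive, convex and Lipschitz with constant $L:=b^{K+1}\ln b$. Put $G:=\psi\circ V$.

If $q>0$, Jensen's inequality and Lemma~\ref{lem:stab} give
\[
\Delta G(x)\ge\psi\big(V(x)+\lambda-\onu\big)-\psi\big(V(x)\big)\ge-L(\onu-\lambda).
\]

If $x=(s,\cA,0)$, then $|V(x)|\le K$. With probability $\lambda(1-\rho_{s,s-1})\ge2/b$, the next state is $(s,\cA,1)$. This transition raises $V$ by one, and so multiplies $G$ by $b$. As $G$ is positive at every other possible next state,
\[
\Delta G(x)\ge\frac2b\,b\,G(x)-G(x)=G(x)\ge b^{-K}.
\]

The increments of $G$ are at most $L(2K+1)$ in absolute value, so Lemma~\ref{lem:zero} yields
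\[
0=\sum_x\pi^\theta(x)\Delta G(x)\ge p_0\,b^{-K}-L(\onu-\lambda).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dist}
Let $\lambda\in(0,\onu^*)$, let $\phi\in\Phi_R^+$ have service rate $\onu>\lambda$, and let $K\ge\kappa(\phi)$. Set
\begin{equation}\label{eq:C}
C:=(2K+1)\,b^{2K+1}\ln b .
\end{equation}
Then $\theta=\sX(\phi)$ is stabilizing, and the row vector with entries $\varrho_+(y):=\sum_{q>0}\pi^\theta(y,q)$ satisfies
\begin{equation}\label{eq:dist}
\onu-\lambda\le\|\opi^\phi-\varrho_+\|_1\le C(\onu-\lambda).
\end{equation}
Consequently, $|\sU(\lambda,\theta)-\oU(\phi)|\le C(\onu-\lambda)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stab} gives stability. Let $\varrho$ be the law of the server state under $\pi^\theta$, so that $\|\varrho-\varrho_+\|_1=p_0$. In steady state $Y_1$ has law $\varrho$, while its conditional law given $X_0=(y,q)$ is $P_\phi(y,\cdot)$ unless $q=0$. Hence $\|\varrho-\varrho P_\phi\|_1\le2p_0$. Because $\opi^\phi P_\phi=\opi^\phi$ and $(\varrho-\opi^\phi)\mathbf 1=0$, we have
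\begin{equation}\label{eq:pert}
(\varrho-\opi^\phi)M_\phi=\varrho-\varrho P_\phi .
\end{equation}
Multiplying by $M_\phi^{-1}$ gives $\|\varrho-\opi^\phi\|_1\le2Kp_0$. Thus $\|\opi^\phi-\varrho_+\|_1\le(2K+1)p_0$, and Lemma~\ref{lem:empty} gives the upper bound in \eqref{eq:dist}.

The bound on the utilization rate follows because $\sU(\lambda,\theta)=\varrho_+\phi$, $\oU(\phi)=\opi^\phi\phi$ and $0\le\phi\le1$.

Finally, Lemma~\ref{lem:zero} applied to the queue length gives $\lambda=\varrho_+f$. So $\onu-\lambda=(\opi^\phi-\varrho_+)f$, which proves the lower bound in \eqref{eq:dist}.
\end{proof}

\begin{remark}\label{rem:const}
For fixed $\lambda$ and $\epsilon>0$, the choice $K=\max_{\Phi_R^\epsilon}\kappa$ makes \eqref{eq:dist} uniform over all $\phi\in\Phi_R^\epsilon$ with $\onu^\phi>\lambda$. This is the setting of \cite[Theorem~3]{LMLutil}, where the same distance is shown to be $O((\onu-\lambda)^{1/2})$. Our constant, however, is exponential in $K$. The longer argument for \cite[Lemma~3]{LMLutil} bounds $p_0/(\onu-\lambda)$ by a constant of order $1/\epsilon$, which may be far smaller than that of Lemma~\ref{lem:empty}. The size of the constant has no bearing on Theorem~\ref{thm:main}, since $\epsilon$ is fixed before $\onu$.
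\end{remark}

\section{Conclusions}
\label{sec:concl}

We have proved the utilization rate theorem of Lin, Martins and La from a mixture of two LP points, one invertible matrix and one convex test function. The birth-and-death structure of the activity state serves only to establish accessibility. The central estimate uses just two features of the model: the corrected queue length has constant drift while the queue is nonempty, and a task can arrive at an empty queue without changing the server state. The description of $\oU^0_{\bbL}$ through threshold policies in \cite{LMLutil} is a separate result, which we neither use nor reprove.

\end{document}
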